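# SELF-EQUILIBRATED ACCRETIVE OPERATORS AND UNIFORMLY ERGODIC CONTRACTIONS: TWO SOLVABILITY CRITERIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** An operator on a real Banach space is called self-equilibrated when every continuous linear form which is nonpositive on its range vanishes there. We ask in which spaces this condition alone forces an m-accretive operator to have a zero, and we give two criteria.

A uniformly smooth space has this property if and only if all its linear contractions are uniformly ergodic.

A separable reflexive space has this property for a generic equivalent norm. For such a norm, the range of every m-accretive operator lies between a relatively open convex set and its closure. We also prove that on every separable real Banach space, reflexive or not, a generic equivalent norm makes all linear contractions uniformly ergodic.

*2020 Mathematics Subject Classification.* 47H06, 47H09, 47A35, 46B03, 46N10.

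*Key words and phrases.* Self-equilibrated operator, m-accretive operator, nonexpansive mapping, qualification condition, uniform ergodicity, generic norm.

## 1. INTRODUCTION AND NOTATIONS

Can the solvability of a non-coercive problem be decided by an equilibrium condition alone, with no assumption of compactness, closedness or interiority?

For convex minimization, this question was raised by Ernst, Théra and Volle [7]. A proper lower semi-continuous convex function $\Phi$ is self-equilibrated in their sense exactly when the cone $\mathbb R_+(\mathrm{Dom}\,\Phi^\star)$ is a linear subspace [7, Proposition 9]. They prove that such a function is bounded below, and ask in which spaces it must have a minimizer.

In a Hilbert space, the minimizers of $\Phi$ solve

$$0\in Ax, \tag{1}$$

where $A=\partial\Phi$ is maximal monotone. The equilibrium condition then implies that the closed convex cone spanned by the range $R(A)$ is a linear subspace. We call any operator with this property *self-equilibrated*. A theorem of Minty [17] gives the model result:

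(■) *on a Euclidean space, every self-equilibrated maximal monotone operator has a zero.*

The classical infinite-dimensional versions of (■) add a topological hypothesis. Rockafellar [21] assumes that $0$ is interior to the convex hull of $R(A)$. For subdifferentials, Attouch and Brézis [1] require the subspace $\mathbb R_+(\mathrm{Dom}\,\Phi^\star)$ to be closed, while Moussaoui and Volle [18] require locally weakly compact sublevel sets. Some such hypothesis is needed, by [7, Proposition 12]:

(●) *every infinite-dimensional Banach space carries a self-equilibrated proper lower semi-continuous convex function with no minimizer.*

For convex functions on Banach spaces, (●) closes the matter. Equation (1), however, has a second natural extension beyond Hilbert spaces, in which $A$ is m-accretive. This is the equation for the equilibria of nonlinear contraction semigroups and for the fixed points of nonexpansive mappings. It depends on the norm, and not just on the topology. We study the question of [7] in this form. The original question, about functions on locally convex spaces, is not treated here.

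The main result of Section 2 (Theorem 1) settles the problem for uniformly smooth spaces. In such a space, all self-equilibrated m-accretive operators have a zero if and only if all *linear* contractions are uniformly ergodic. Thus, if the equilibrium condition fails to give a solution for some nonlinear equation, it already fails for an affine one.

Section 3 shows that the positive answer is the typical one. For a generic equivalent norm on a separable reflexive space, (■) holds for all m-accretive operators (Theorem 2). For these norms, an m-accretive operator with dense range is onto, and an injective one has open convex range.

The proof relies on a linear result valid in every separable real Banach space (Theorem 3). For a generic equivalent norm, every bounded linear operator other than a multiple of the identity has strictly smaller norm on some closed hyperplane. Consequently, all linear contractions are uniformly ergodic (Corollary 1).

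The closest earlier linear result is due to Fonf, Lin and Wojtaszczyk [10]. Answering a question of Sucheston, they renormed every separable space which is quasi-reflexive of order one so that all contractions, on the space and on its dual, are mean ergodic. For contractions on the space itself, Corollary 1 removes quasi-reflexivity and gives convergence in operator norm. It cannot be extended to power-bounded operators, since every infinite-dimensional space with a basis carries one which is not uniformly ergodic [9].

On the nonlinear side, Ray [19] proved that every unbounded closed convex subset of a Hilbert space admits a nonexpansive self-map without fixed points. Japón and Laguna-Ricart [12] recently showed that this does not extend to all Banach spaces. Their result concerns the self-maps of one specially constructed set, whereas ours concern the ranges of all m-accretive operators on the space.

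Several of our tools are borrowed. The approximating path of Lemma 2 and its limiting functional are classical (see [13], [20]). Lemma 3 adapts Lindenstrauss's method [15] of linearizing a Lipschitz map by averaging. Renormings that leave few isometries or few contractive projections go back to Bellenot [2] and to Bosznay and Garay [5]. The category argument for rotund norms is that of Fabian, Zajíček and Zizler [8].

The last section shows that the equivalent conditions of Theorem 1 fail for the usual norms of $\ell_p$ and $L_p[0,1]$, $1<p<\infty$, and that smoothness cannot be omitted. It ends with two open questions.

### 1.1. Definitions and notations.

Throughout, $X$ is a real Banach space of dimension at least two, and $X^\star$ is its dual. A set-valued operator $A$ on $X$ is *accretive* if

$$\|x-x'\|\le\|x-x'+\lambda(a-a')\|\qquad\forall a\in Ax,\ a'\in Ax',\ \lambda>0.$$

It is *m-accretive* if, in addition, $R(I+A)=X$. It is *injective* if $Ax\cap Ax'=\emptyset$ whenever $x\ne x'$. A mapping is *nonexpansive* if it is $1$-Lipschitz.

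If $A$ is m-accretive, its resolvent $T=(I+A)^{-1}$ is a nonexpansive self-map of $X$. We have $x-Tx\in A(Tx)$, and $T(x+a)=x$ whenever $a\in Ax$. Hence

$$R(A)=R(I-T). \tag{2}$$

Conversely, $I-T$ is m-accretive for every nonexpansive $T:X\to X$.

Smoothness will be measured by the second difference

$$\omega(x,z)=\|z+x\|+\|z-x\|-2\|z\|\ \ge 0.$$

This function is $2$-Lipschitz in $x$. By convexity, $t\mapsto\omega(x,tz)$ is nonincreasing on $(0,+\infty)$. The norm is *uniformly Gâteaux smooth* if, for every $x$, $\omega(x,z)\to0$ as $\|z\|\to\infty$. The convergence is then uniform for $x$ in compact sets. The norm is *uniformly smooth* if the convergence is uniform for $x$ in bounded sets.

In both cases every $z\ne0$ has a unique norming functional $j(z)$, that is, $\|j(z)\|=1$ and $\langle z,j(z)\rangle=\|z\|$. Since $\|z+x\|\ge\langle z+x,j(z)\rangle$, we have

$$\|z-x\|\le\langle z-x,j(z)\rangle+\omega(x,z). \tag{3}$$

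The norm is *weakly uniformly rotund* if $x_k-y_k\to0$ weakly whenever $\|x_k\|,\|y_k\|\le1$ and $\|x_k+y_k\|\to2$. Such a norm is strictly convex, and uniformly convex in every direction.

A *linear contraction* is a linear operator $S:X\to X$ with $\|S\|\le1$. It is *uniformly ergodic* if the means $\frac1n\sum_{i<n}S^i$ converge in operator norm.

We use the following known facts.

**(F1)** In a reflexive space with normal structure, every nonexpansive self-map of a nonempty bounded closed convex set has a fixed point (Kirk's theorem). Spaces which are uniformly convex in every direction have normal structure. Uniformly smooth spaces are reflexive, have normal structure, and have a uniformly convex dual. See [11].

**(F2)** A linear contraction $S$ is uniformly ergodic if and only if $R(I-S)$ is closed [14].

**(F3)** A Lipschitz map from a finite-dimensional space into a reflexive space is differentiable almost everywhere [3, Chapter 6].

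Finally, $\mathcal N(X)$ denotes the set of equivalent norms on $X$, with the complete metric $\sup_{x\ne0}|\log(p(x)/q(x))|$. Convergence in $\mathcal N(X)$ implies uniform convergence on bounded sets. A property holds for a *generic* norm if it holds on a dense $G_\delta$ subset of $\mathcal N(X)$. Accretivity and operator norms always refer to the norm under consideration.

## 2. SELF-EQUILIBRATED OPERATORS: A FIRST SOLVABILITY CRITERION

In this section we determine the uniformly smooth spaces in which (■) remains true.

**Definition 1.** *An operator $A$ on $X$ is self-equilibrated if every $f\in X^\star$ such that $\langle a,f\rangle\le0$ for all $a\in R(A)$ vanishes on $R(A)$.*

**Remark 1.** By separation, this means that the closed convex cone spanned by $R(A)$ is a linear subspace. Equivalently, $0$ lies in the quasi relative interior [4] of the closed convex hull of $R(A)$. The condition is necessary for $R(A)$ to be a neighborhood of $0$ in its closed linear span.

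**Remark 2.** Let $\Phi$ be a self-equilibrated proper lower semi-continuous convex function on a Hilbert space. Then $\partial\Phi$ is a self-equilibrated m-accretive operator, because $R(\partial\Phi)$ is a dense subset of $\mathrm{Dom}\,\Phi^\star$ [6].

**Theorem 1.** *For a uniformly smooth Banach space $X$, the following are equivalent:*

*(i) every self-equilibrated m-accretive operator on $X$ has a zero;*

*(ii) the range of every self-equilibrated m-accretive operator on $X$ is a neighborhood of $0$ in its closed linear span;*

*(iii) every linear contraction on $X$ is uniformly ergodic.*

The proof is given in subsection 2.2. It rests on a linearization principle, which we establish under weaker hypotheses so that it can be used again in Section 3.

### 2.1. Linearization along an escaping sequence.

In this subsection $X$ is reflexive and uniformly Gâteaux smooth, and $T:X\to X$ is nonexpansive. We set

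$$B=I-T,\qquad M=\overline{\mathrm{span}}\,R(B).$$

The map $B$ is $2$-Lipschitz.

**Definition 2.** *An escaping sequence for $B$ is a sequence $(z_k)$ in $M$ such that $\|z_k\|\to\infty$ and $Bz_k\to0$.*

**Lemma 1.** *Let $z\neq0$ and $v=z/\|z\|$. For all $x\in X$ and $0\le s<\|z\|$,*

$$\langle B(x+sv),j(z)\rangle\le\langle Bz,j(z)\rangle+\omega(x,z-sv). \tag{4}$$

*Proof of Lemma 1:* As $j(z-sv)=j(z)$, nonexpansiveness and (3) give

$$\langle Tz-T(x+sv),j(z)\rangle\le\|z-sv-x\|\le\langle z-sv-x,j(z)\rangle+\omega(x,z-sv).$$

Rearranging yields (4). □

**Lemma 2.** *Assume that $X$ has normal structure and that $B$ is self-equilibrated. If $R(B)$ is not a neighborhood of $0$ in $M$, then $B$ has an escaping sequence.*

*Proof of Lemma 2:* Let $b\in M\setminus R(B)$. For $\lambda>0$, let $z_\lambda$ be the fixed point of the strict contraction $x\mapsto\frac{\lambda}{1+\lambda}(Tx+b)$. Then

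$$z_\lambda=\lambda(b-Bz_\lambda)\in M.$$

We claim that $\|z_\lambda\|\to\infty$ as $\lambda\to\infty$. Otherwise some sequence $(z_{\lambda_n})$ with $\lambda_n\to\infty$ is bounded, and $Bz_{\lambda_n}\to b$. The function $r(x)=\limsup_n\|x-z_{\lambda_n}\|$ is convex, continuous and coercive, and it satisfies $r(Tx+b)\le r(x)$. Its minimizers form a nonempty bounded closed convex set, invariant under $x\mapsto Tx+b$. By (F1) this map has a fixed point. Thus $b\in R(B)$, a contradiction.

For large $\lambda$ we have $z_\lambda\neq0$ and $\langle Bz_\lambda-b,j(z_\lambda)\rangle=-\|Bz_\lambda-b\|$. Relation (4) with $s=0$ gives

$$\langle Bx-b,j(z_\lambda)\rangle\le-\|Bz_\lambda-b\|+\omega(x,z_\lambda)\qquad\forall x\in X. \tag{5}$$

Suppose first that $0\notin R(B)$, and take $b=0$. Relation (5) at $x=0$ shows that $\|Bz_\lambda\|\le\|B0\|$. Choose $\lambda_k\to\infty$ such that $\|Bz_{\lambda_k}\|$ converges to some $d\ge0$ and $j(z_{\lambda_k})$ converges weakly to some $f$. By (5), $f\le-d$ on $R(B)$. Since $B$ is self-equilibrated, $d=0$. So $(z_{\lambda_k})$ is escaping.

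Suppose now that $Bx_0=0$ for some $x_0$. Choose $b_k\in M\setminus R(B)$ with $b_k\to0$. On the path associated with $b_k$, select a point $z_k$ with $\|z_k\|\ge k$. Relation (5) at $x=x_0$ gives

$$\|Bz_k\|\le2\|b_k\|+\omega(x_0,z_k)\to0.$$

Again $(z_k)$ is escaping. □

The next lemma turns increments of $T$ in countably many directions into a single linear operator.

**Lemma 3.** *Let $(h_i)_{i\in\Gamma}$ be a finite or countable family in $X$ with $\sum_i\|h_i\|<\infty$. Set*

$$F_i=\Big\{\sum_{l\ne i}t_lh_l:\ 0\le t_l\le1\Big\}.$$

*There is a linear contraction $S$ on $X$ such that*

$$(I-S)h_i\in\overline{\mathrm{conv}}\,\{B(x+h_i)-Bx:\ x\in F_i\}\qquad\forall i\in\Gamma.$$

*Proof of Lemma 3:* Let $\mu$ be the product Lebesgue measure on $[0,1]^\Gamma$. Put $\xi(t)=\sum_lt_lh_l$ and $\xi_i(t)=\xi(t)-t_ih_i$. The map

$$G(x)=\int T(x+\xi)\,d\mu$$

is nonexpansive. By Fubini's theorem,

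$$G(x+\tau h_i)=\int_\tau^{1+\tau}\!\!\int T(x+\xi_i+rh_i)\,d\mu\,dr.$$

Hence the derivative of $G$ at $x$ in the direction $h_i$ exists and equals

$$d_i(x)=\int\big(T(x+\xi_i+h_i)-T(x+\xi_i)\big)\,d\mu.$$

This is a $2$-Lipschitz function of $x$.

Consider the pairs $\alpha=(E,\varepsilon)$, where $E$ is a nonzero finite-dimensional subspace of $X$ and $\varepsilon>0$. Direct them by letting $E$ increase and $\varepsilon$ decrease. By (F3), $G|_E$ is differentiable at some $x_\alpha\in E$ with $\|x_\alpha\|<\varepsilon$. Its derivative $S_\alpha:E\to X$ has norm at most $1$, and $S_\alpha h_i=d_i(x_\alpha)$ whenever $h_i\in E$.

Fix an ultrafilter containing all the tails of this directed set. By reflexivity we may define $Sx$ as the weak limit of $S_\alpha x$ along it. Then $S$ is a linear contraction and $Sh_i=d_i(0)$. Therefore

$$(I-S)h_i=\int\big(B(\xi_i+h_i)-B\xi_i\big)\,d\mu,$$

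which proves the lemma. □

We can now state the linearization principle. Inequality (4) bounds $B$ from above against the functionals $j(z_k)$, and the equilibrium condition supplies a matching bound from below. The increments of $B$ in the escaping directions are therefore small against these functionals, and Lemma 3 transfers this information to a linear operator.

**Proposition 1.** *Assume that $B$ is self-equilibrated and has an escaping sequence. Then there are a linear contraction $S$ on $X$ and unit vectors $v_k$ such that*

$$v_k\in\overline{R(I-S)}\quad\forall k,\qquad\langle Sv_k,j(v_k)\rangle\to1. \tag{6}$$

*Proof of Proposition 1:* Let $(z_k)$ be escaping, with $\|z_k\|>1$. Put $v_k=z_k/\|z_k\|$ and $f_k=j(v_k)$. By (4) with $s=0$,

$$\limsup_k\langle Bx,f_k\rangle\le0\qquad\forall x\in X.$$

Since $B$ is self-equilibrated, every weak subsequential limit of $(f_k)$ vanishes on $M$. By reflexivity, $f_k\to0$ pointwise on $M$, and hence uniformly on compact subsets of $M$.

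As $Bz_k\to0$, the vectors $Bx-B0$, $x\in X$, span a dense subspace of $M$. We can therefore choose a sequence $(x_n)_{n\ge1}$, *in which every term is repeated infinitely often*, such that

$$v_k\in\overline{\mathrm{span}}\,\{Bx_n-B0:\ n\ge1\}\qquad\forall k. \tag{7}$$

Set $s_k=1/k!$ and $\sigma_k=\sum_{l>k}s_l$, so that $\sigma_k\le s_k/k$. We extract inductively a subsequence of $(z_k)$, without changing notation. Once $v_1,\dots,v_{k-1}$ have been selected, the set

$$K_k=\Big\{t_0x_n+\sum_{1\le l<k}t_ls_lv_l:\ n\le k,\ \ t_0,\dots,t_{k-1}\in[0,1]\Big\}$$

is compact, and $B(K_k)$ is a compact subset of $M$. Taking the next term far enough along the original sequence, we obtain

$$|\langle Bx,f_k\rangle|\le\frac{s_k}k,\qquad\|Bz_k\|+\omega(x,z_k-s_kv_k)\le\frac{s_k}k\qquad\forall x\in K_k.$$

Both $B$ and $\omega(\cdot,z)$ are $2$-Lipschitz. So these two inequalities hold with right-hand side $3s_k/k$ for every $x$ within distance $\sigma_k$ of $K_k$. Together with (4), they give

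$$\langle B(x+s_kv_k)-Bx,f_k\rangle\le\frac{6s_k}k\qquad\text{whenever }\mathrm{dist}(x,K_k)\le\sigma_k. \tag{8}$$

Fix $n$. Apply Lemma 3 to the family consisting of $x_n$ and the vectors $s_kv_k$, $k>n$, and call $S_n$ the resulting contraction. For $k>n$, the set $F_i$ associated with $s_kv_k$ lies within distance $\sigma_k$ of $K_k$. Hence (8) yields

$$\langle(I-S_n)v_k,f_k\rangle\le\frac6k\qquad\forall k>n. \tag{9}$$

The set $F_i$ associated with $x_n$ lies in the ball of radius $\sigma_n$ about $0$. Hence

$$\|(I-S_n)x_n-(Bx_n-B0)\|\le4\sigma_n. \tag{10}$$

Define the linear contraction $S=\sum_{n\ge1}2^{-n}S_n$. By (9),

$$0\le1-\langle Sv_k,f_k\rangle\le\frac6k+2\sum_{n\ge k}2^{-n}\to0.$$

This is the second part of (6).

For the first part, let $g\in X^\star$ be a functional of norm one which vanishes on $R(I-S)$. By reflexivity, $g=j(u)$ for some unit vector $u$. Then

$$1=\langle Su,g\rangle=\sum_n2^{-n}\langle u,S_n^\star g\rangle,$$

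so each $S_n^\star g$ is a norming functional for $u$. By smoothness, $S_n^\star g=g$. Relation (10) now gives $|\langle Bx_n-B0,g\rangle|\le4\sigma_n$. Every term of $(x_n)$ is repeated infinitely often, so $g$ vanishes on all the vectors $Bx_n-B0$. By (7), it vanishes on every $v_k$. The Hahn–Banach theorem gives $v_k\in\overline{R(I-S)}$. □

### 2.2. Proof of the first solvability criterion.

*Proof of Theorem 1:* Clearly (ii) implies (i).

Assume that (iii) fails. By (F2), there are a linear contraction $S$ and a vector $b\in\overline{R(I-S)}\setminus R(I-S)$. The operator $Ax=x-Sx-b$ is m-accretive and has no zero. A functional which is nonpositive on $R(A)$ is bounded above on the subspace $R(I-S)$. It therefore vanishes on this subspace and at $b$. So $A$ is self-equilibrated, and (i) fails. Thus (i) implies (iii).

Finally, assume (iii), and suppose that $A$ violates (ii). Let $T$ be its resolvent and $B=I-T$. By (2), (F1), Lemma 2 and Proposition 1, there are a linear contraction $S$ and unit vectors $v_k$ satisfying (6). With $f_k=j(v_k)$ we have

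$$\|f_k+S^\star f_k\|\ge1+\langle Sv_k,f_k\rangle\to2.$$

As $X^\star$ is uniformly convex, $\|f_k-S^\star f_k\|\to0$.

By (iii) and (F2), $R(I-S)$ is closed. The open mapping theorem provides a bounded sequence $(w_k)$ with $v_k=(I-S)w_k$. Then

$$1=\langle v_k,f_k\rangle=\langle w_k,f_k-S^\star f_k\rangle\to0,$$

a contradiction. □

## 3. GENERIC NORMS: SECOND SOLVABILITY CRITERION

In view of (●), one might expect the conditions of Theorem 1 to hold only in finite dimension. Our second criterion shows that they can be achieved, on any separable reflexive space, by an arbitrarily small change of the norm.

**Theorem 2.** *Let $X$ be a separable reflexive Banach space. For a generic equivalent norm on $X$, every m-accretive operator $A$ has the following properties.*

*(i) If $A$ is self-equilibrated, then $R(A)$ is a neighborhood of $0$ in its closed linear span. In particular, $A$ has a zero.*

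*(ii) The closed affine hull $V$ of $R(A)$ is a point, an affine hyperplane, or $X$. Moreover, there is a convex set $\Omega$, open in $V$, such that*

$$\Omega\subseteq R(A)\subseteq\overline\Omega.$$

*(iii) If $R(A)$ is dense, then $R(A)=X$. If $A$ is injective, then $R(A)$ is open and convex.*

Applied to $A=I-T$, assertion (i) gives an alternative for these norms. Either the nonexpansive map $T:X\to X$ has a fixed point, or there is $f\in X^\star$ such that $\langle Tx,f\rangle\ge\langle x,f\rangle$ for all $x$, with strict inequality somewhere.

We prove Theorem 2 in subsection 3.2, after studying linear operators.

### 3.1. Linear operators for a generic norm.

Reflexivity is not needed in this subsection. A hyperplane means a closed linear subspace of codimension one.

**Theorem 3.** *Let $X$ be a separable Banach space. A generic equivalent norm on $X$ is uniformly Gâteaux smooth and has the following property: for every bounded linear operator $S$ on $X$ which is not a multiple of $I$, there is a hyperplane $H$ such that*

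$$\|S|_H\|<\|S\|.$$

*Proof of Theorem 3:* Write $|\cdot|$ for the original norm, and $\omega_p$ for the second difference of a norm $p$. Let $D$ be a countable dense subset of $X\setminus\{0\}$. For each $x\in D$, choose a countable set $\Lambda_x\subset X^\star$ with

$$\bigcap_{\ell\in\Lambda_x}\ker\ell=\mathbb Rx.$$

Fix $x\in D$, $\ell\in\Lambda_x$ and $n\ge1$. For $p\in\mathcal N(X)$ and $\rho>0$, put

$$\alpha(p,\rho)=\sup\{\omega_p(x,z):\ |z|=\rho\},$$

$$\beta(p,\rho)=\inf\Big\{\omega_p(y,z):\ \ell(z)=0,\ |z|\le n\rho,\ |y|\le n,\ |\ell(y)|\ge\tfrac1n\Big\},$$

with $\inf\emptyset=+\infty$. Let $O(x,\ell,n)$ be the set of norms $p$ such that, for some $\rho>0$,

$$\alpha(p,\rho)<\min\{\beta(p,\rho),1/n\}. \tag{11}$$

For fixed $\rho$, both sides of (11) depend continuously on $p$. Hence $O(x,\ell,n)$ is open.

To prove that it is dense, we smooth a given norm in the direction $x$ and then add a ridge along $\ker\ell$. For $p\in\mathcal N(X)$ and $\varepsilon>0$, define the norm

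$$q(z)=\min_{s\in\mathbb R}\Big(p(z-sx)^2+\frac{s^2}\varepsilon\Big)^{1/2}.$$

By the Cauchy–Schwarz inequality, $q\le p\le(1+\varepsilon p(x)^2)^{1/2}q$. If $s$ achieves the minimum for $z$, then using $s\pm1$ for $z\pm x$ gives

$$q(z+x)^2+q(z-x)^2\le2q(z)^2+\frac2\varepsilon.$$

Consequently $\omega_q(x,z)\le1/(\varepsilon q(z))$ for $z\ne0$.

Set $p_\varepsilon(z)=q(z)+\varepsilon|\ell(z)|$. Since $\ell(x)=0$, we have $\omega_{p_\varepsilon}(x,z)=\omega_q(x,z)$. So $\alpha(p_\varepsilon,\rho)\to0$ as $\rho\to\infty$. On the other hand, $\omega_{p_\varepsilon}(y,z)\ge2\varepsilon|\ell(y)|$ whenever $\ell(z)=0$. So $\beta(p_\varepsilon,\rho)\ge2\varepsilon/n$ for all $\rho$. Thus $p_\varepsilon\in O(x,\ell,n)$, and $p_\varepsilon\to p$ as $\varepsilon\to0$.

By Baire's theorem, the intersection of all the sets $O(x,\ell,n)$ is a dense $G_\delta$. Let $p$ belong to it. Given $x\in D$ and $n$, relation (11) and monotonicity along rays give $\omega_p(x,z)<1/n$ for all sufficiently large $z$. As $\omega_p$ is Lipschitz in $x$ and $D$ is dense, $p$ is uniformly Gâteaux smooth.

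Now let $S$ be a bounded linear operator which is not a multiple of $I$. We may assume that its norm with respect to $p$ is $1$. The vectors $x$ for which $x$ and $Sx$ are linearly independent form a nonempty open set. So there are $x\in D$ and $\ell\in\Lambda_x$ with $\ell(Sx)\ne0$. Choose $n$ such that

$$|Sx|\le n,\qquad|\ell(Sx)|\ge\frac1n,\qquad|Sz|\le n|z|\quad\forall z\in X,$$

and take $\rho$ as in (11). Write $\alpha<\beta$ for the corresponding values.

Let $H=\ker(\ell\circ S)$. For $z\in H$ with $|z|=\rho$,

$$\beta\le\omega_p(Sx,Sz)\le p(z+x)+p(z-x)-2p(Sz)\le\alpha+2\big(p(z)-p(Sz)\big).$$

Thus $p(Sz)\le p(z)-(\beta-\alpha)/2$. Since $p$ is bounded on $\{|z|=\rho\}$, the norm of $S|_H$ with respect to $p$ is less than $1$. □

**Corollary 1.** *For a generic equivalent norm on a separable Banach space, every linear contraction $S$ is uniformly ergodic. If $S\ne\pm I$, then $S^{2n}$ converges in operator norm, at a geometric rate, to a projection of rank at most one.*

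*Proof of Corollary 1:* The case of a multiple of $I$ is obvious. Otherwise, Theorem 3 gives a hyperplane $H$ with $\theta=\|S|_H\|<1$.

The subspace $H_n=\{z:S^iz\in H\text{ for }0\le i<n\}$ has codimension at most $n$, and $\|S^n|_{H_n}\|\le\theta^n$. Lifting an Auerbach basis of $X/H_n$ gives a projection onto $H_n$ of norm at most $2n+1$. Hence $S^n$ lies within $(2n+1)\theta^n$ of an operator of finite rank. The essential spectral radius of $S$ is therefore less than $1$.

Take the Riesz projection of the complexification of $S$ associated with its spectrum on the unit circle. It yields a decomposition $X=F\oplus N$ into closed invariant subspaces. Here $F$ is finite-dimensional, the complex eigenvalues of $S|_F$ have modulus one, and $S|_N$ has spectral radius less than $1$.

On $F$, the map $S$ preserves volume and sends the unit ball into itself. It is thus an isometry of $F$. It follows that $F\cap H=\{0\}$, so $\dim F\le1$ and $S|_F=\pm I_F$. Both assertions follow. □

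### 3.2. Proof of the second solvability criterion.

We need one more elementary observation.

**Lemma 4.** *Let $X$ be smooth and strictly convex, let $T:X\to X$ be nonexpansive, and set $B=I-T$. If $u\ne0$ and $j(u)$ attains its maximum over $R(B)$ at $Bx$, then $B(x+u)=Bx$.*

*Proof of Lemma 4:* The vector $w=T(x+u)-Tx$ satisfies $\|w\|\le\|u\|$ and

$$\langle w,j(u)\rangle=\|u\|-\langle B(x+u)-Bx,j(u)\rangle\ge\|u\|.$$

Strict convexity gives $w=u$. □

*Proof of Theorem 2:* We first specify the norms. Since $X$ is separable and reflexive, $X^\star$ is separable. For $\ell$ in a countable dense subset of $X^\star$ and $n\ge1$, consider the norms $p$ such that

$$\inf\Big\{2p(x)^2+2p(y)^2-p(x+y)^2:\ |x|,|y|\le n,\ |\ell(x-y)|\ge\tfrac1n\Big\}>0.$$

They form an open set. This set is dense, since it contains $(p^2+\varepsilon\ell^2)^{1/2}$ for all $p\in\mathcal N(X)$ and $\varepsilon>0$. A norm lying in all these sets is weakly uniformly rotund.

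Hence a generic norm is weakly uniformly rotund and satisfies Theorem 3. Fix such a norm. It is strictly convex and, by (F1), has normal structure. Let $A$ be m-accretive with resolvent $T$, and put $B=I-T$. By (2), $R(A)=R(B)$.

(i) By Lemma 2, it suffices to show that a self-equilibrated $B$ has no escaping sequence. Suppose it has one, and let $S$ and $(v_k)$ be given by Proposition 1. After extraction, $(v_k)$ converges weakly to some $u\in\overline{R(I-S)}$.

By (6), $\|v_k+Sv_k\|\to2$. Weak uniform rotundity gives $v_k-Sv_k\to0$ weakly, so $Su=u$. The Cesàro means of $S$ tend to $0$ pointwise on $\overline{R(I-S)}$. Therefore $u=0$.

It follows that $\mathrm{dist}(v_k,H)\to0$ for every hyperplane $H$. As $\|Sv_k\|\to1$, we get $\|S|_H\|=1=\|S\|$ for every $H$. By Theorem 3, $S$ is a multiple of $I$, and the second part of (6) forces $S=I$. The first part of (6) then gives $v_k=0$, a contradiction.

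(ii) Let $K$ be the closed convex hull of $R(A)$. Let $\Omega$ be the set of $b\in X$ for which $A-b$ is self-equilibrated. By (i), applied to $A-b$, each $b\in\Omega$ is interior to $R(A)$ relative to $V$. Conversely, each point interior to $K$ relative to $V$ clearly belongs to $\Omega$. So $\Omega$ is the interior of $K$ in $V$, and $\Omega\subseteq R(A)$.

To see that $\Omega\neq\emptyset$, take a sequence $(a_n)$ dense in $R(A)$. Choose $c_n>0$ with $\sum c_n=1$ and $\sum c_n\|a_n\|<\infty$, and put $b=\sum c_na_n$. If $f\le\langle b,f\rangle$ on $R(A)$, then equality holds at every $a_n$, and hence on $R(A)$. Thus $b\in\Omega$. By convexity, $\overline\Omega=K\supseteq R(A)$.

Suppose now that $V$ is not a point and has codimension at least two. Choose linearly independent functionals $g_1,g_2$ of norm one which are constant on $V$. Write $g_i=j(u_i)$ with $\|u_i\|=1$. By smoothness, $u_1$ and $u_2$ are linearly independent. By Lemma 4,

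$$B(x+tu_i)=Bx\qquad\forall x\in X,\ t\ge0,\ i=1,2.$$

Choose $h$ with $Bh\ne B0$, and apply Lemma 3 to the family $(h,u_1,u_2)$. We obtain a linear contraction $S$ with

$$Su_1=u_1,\qquad Su_2=u_2,\qquad(I-S)h=Bh-B0\ne0.$$

This operator is not a multiple of $I$, yet it fixes a unit vector in every hyperplane. This contradicts Theorem 3.

(iii) If $R(A)$ is dense, then $K=X$, and so $\Omega=X$.

If $A$ is injective, so is $B$. Indeed, $Bx=Bx'$ implies that $A(Tx)$ meets $A(Tx')$, whence $Tx=Tx'$ and $x=x'$. By Lemma 4 and reflexivity, no nonzero functional attains its maximum over $R(B)$. Hence $V=X$, and every point of $R(A)$ belongs to $\Omega$. Thus $R(A)=\Omega$ is open and convex. □

**Remark 3.** For the norms used above, the approximate solutions of (1) have the same structure as in finite dimension. If $A$ is m-accretive and self-equilibrated, then for small $r>0$ the set

$$Z_r=\{x:\ \|a\|\le r\text{ for some }a\in Ax\}$$

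is the sum of a linear subspace and a bounded set. In particular, it is a self-equilibrated set in the sense of [7].

Indeed, $B$ has no escaping sequence, so $P=\{z\in M:\|Bz\|\le r\}$ is bounded for small $r$. By assertion (ii) and Lemma 4, $X=L\oplus M$ for a subspace $L$ along which $B$ is constant. When $M$ is a hyperplane, take $L=\mathbb Ru$ with $j(u)$ vanishing on $M$; the other two cases are trivial. Then $Z_r=T(L+P)=L+T(P)$.

## 4. FINAL REMARKS

If a space admits an equivalent uniformly smooth norm, then its generic norm is uniformly smooth (apply [8] to the dual). By Corollary 1, the conditions of Theorem 1 therefore hold for uniformly smooth norms arbitrarily close to the usual norms of $\ell_p$ and $L_p[0,1]$, $1<p<\infty$. The usual norms themselves are exceptions.

**Example 1.** On $\ell_p$, let $S$ multiply the $n$-th coordinate by $1-1/n$. On $L_p[0,1]$, let $S$ be multiplication by $1-t$. In both cases $S$ is a linear contraction and $R(I-S)$ is a proper dense subspace. By Theorem 1, these spaces carry self-equilibrated m-accretive operators without zeros.

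There is no conflict between Theorem 2 and (●). When the Hilbert norm is changed, a subdifferential need not remain accretive.

The next example shows that Theorem 1 fails without a smoothness assumption, even in dimension two.

**Example 2.** Equip $\mathbb R^2$ with the maximum norm, and set

$$T(x_1,x_2)=(m+1,m+1),\qquad m=\min(x_1,x_2).$$

The map $T$ is nonexpansive. One coordinate of $x-Tx$ always equals $-1$, so $I-T$ has no zero. Its range contains $(-1,-1)$, $(2,-1)$ and $(-1,2)$, which span the plane and have sum zero. Hence $I-T$ is self-equilibrated. Yet every linear contraction of the plane is uniformly ergodic, by (F2).

Two questions remain open.

First, Theorem 3 holds in every separable space, whereas our proof of Theorem 2 uses reflexivity. Does some non-reflexive Banach space have the property that all its self-equilibrated m-accretive operators have a zero?

Second, Theorem 3 cannot hold in a nonseparable reflexive space. For every equivalent norm, such a space has a norm-one projection onto a separable infinite-dimensional subspace [16]. Projections are uniformly ergodic, however, so this argument does not apply to Theorem 1. Can a nonseparable uniformly smooth space satisfy the equivalent conditions of that theorem?
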